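# Learning hidden Markov sources from distinguishers, and node selection queries from users who guess

Claude

*Autonomous unpublished manuscript*

**Abstract** Query learning algorithms for automata show their teacher artificial inputs and trust the answers. In wrapper induction the teacher is a person, who annotates the pages of a Web site correctly but can only guess on other trees. We ask whether such a teacher is of any use.

Our main result concerns distributions on words of length $L$ whose Hankel matrices have rank at most $n$, such as hidden Markov models with $n$ states. The learner draws samples and proposes generators. The teacher either accepts a generator or returns an arbitrary black-box test that distinguishes it from the source with advantage $\varepsilon$. We give a randomized learner that is accepted in time polynomial in $n$, $L$, $1/\varepsilon$ and the alphabet size. It needs no conditional samples and no spectral assumption. Its generators are explicit programs that never call the tests; they need not be automata.

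It follows that on a labeled source of low rank, any black-box classifier can be turned in polynomial time into an explicit one that is almost as accurate, whatever it does outside the support. For pages distributed according to an unknown weighted tree automaton, deterministic node selecting tree transducers can thus be learned approximately from a user who is right only on the pages that the site can produce. The time is polynomial for bounded depth and quasi-polynomial in general. If pseudorandom functions exist in $\mathrm{NC}^1$, the assumption on the distribution cannot be dropped, even when the user is right on a whole regular language that contains all examples.

**Keywords** Grammatical inference · Active learning · Hidden Markov models · Wrapper induction · Tree automata

## 1. Unreliable answers in interactive wrapper induction

Carme, Gilleron, Lemay, and Niehren (2007) represent Web wrappers by node selecting tree transducers (NSTTs) and infer them from a user who corrects annotations. Their polynomial time guarantee for active learning simulates a learner in the style of Angluin (1987). That learner assembles trees from fragments of pages, and it needs the right answer on each of them. Their implemented system shows the user only real pages, and relies on pruning heuristics to avoid modeling the whole site.

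The difference matters. A user knows which fields to extract from the pages of a site. On a tree glued together from several pages the question may have no meaning, and the user may answer anyway. Baum and Lang (1992) observed this problem with human teachers in character recognition. Three lines of work come close to it.

- *Learning from real examples only.* This is hard for automata under cryptographic assumptions, even under the uniform distribution (Daniely & Vardi, 2021). Learning the generator of the examples is hard as well (Kearns et al., 1994). Spectral methods need a conditioning assumption (Hsu, Kakade, & Zhang, 2012).
- *Teachers who may decline to answer* (Leucker & Neider, 2012; Stan, Pommellet, & Jacquot, 2026). Here the learner knows which answers it can trust.
- *Queries to the source.* Mahajan, Kakade, Krishnamurthy, and Zhang (2023) learn hidden Markov models from exact conditional probabilities, and from conditional samples under a further condition. Liu and Moitra (2025) learn all low rank distributions from conditional samples. These oracles report on the true source at prefixes chosen by the learner.

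In this article the teacher gives no warning, and the learner sees the source only through samples. We prove three kinds of results.

*Sources*: Low rank distributions are learnable in polynomial time from samples and black-box distinguishers (Theorem 1). A distinguisher is only required to separate two expectations. No individual value of it needs to be meaningful.

*Queries*: If labeled examples come from a low rank source, then any black-box classifier can be replaced by an explicit one of almost the same accuracy (Theorem 2). This yields approximate learning of node selection queries from a guessing user, on sites generated by finite-state devices (Theorem 3). The learner may be unable to learn the site, and it does not need to. It models only enough of it to pass the tests that arise, which is the purpose that pruning serves heuristically.

*Limits*: For arbitrary distributions on a regular set of valid pages, a guessing user does not suffice, assuming pseudorandom functions in $\mathrm{NC}^1$ (Theorem 4).

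Sections 2 to 4 present the learning model, the algorithm and its analysis. Sections 5 and 6 treat node selection. Routine estimates are postponed to Section A.

We use several earlier ideas. Linear prediction from prefix and suffix features is that of spectral learning. Stabilizing such a predictor by a relative entropy correction after each letter is due to Liu and Moitra (2025). They use the true conditional distributions for this, which our learner cannot access. Improving a model against distinguishers under a bounded potential goes back to boosting and regularity arguments (Trevisan, Tulsiani, & Vadhan, 2009). There the model is built from calls to the distinguishers. Our main task is to remove these calls, as Goldreich and Levin (1989) do for parities.

## 2. Sources, generators and distinguisher queries

### 2.1. Sources of low rank

Let $\Sigma$ be an alphabet of size $k$. A *source* is a probability distribution $P$ on $\Sigma^L$. The *cut* $t\in\{0,\dots,L\}$ splits a word $x=uv$ into a prefix $u=x_{\le t}$ and a suffix $v=x_{>t}$. We write $U_t$ and $V_t$ for their laws.

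*Definition 1.* A source has *rank at most $n$* if, at every cut, the matrix $(P(uv))_{u,v}$ has rank at most $n$.

Hidden Markov models with $n$ states have rank at most $n$, even if their transitions depend on the position. So does the uniform distribution on the words of length $L$ accepted by a deterministic automaton with $n$ states.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ in $L^2(U_t)$, $L^2(V_t)$ or $L^2(U_t\times V_t)$, according to the arguments. On the supports of $U_t$ and $V_t$, put

$$\rho_t(u,v)=\frac{P(uv)}{U_t(u)V_t(v)}.$$

This is the kernel of the conditional expectation $(C_tf)(v)=\mathrm E_P[f(u)\mid v]$, which is a contraction of rank at most $n$. Hence

$$\|\rho_t\|^2\le n. \tag{1}$$

The *state space* in $L^2(V_t)$ is the span of the rows $\rho_t(u,\cdot)$. It is the range of $C_t$. The state space in $L^2(U_t)$ is the span of the columns. Both have dimension at most $n$, and both are unknown to the learner.

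### 2.2. Active learning model

A *generator* $Q$ is a deterministic program without oracles that computes next letter probabilities $Q(a\mid w)$ for all $w\in\Sigma^{<L}$. It defines a distribution on $\Sigma^L$, also written $Q$. The learner may draw independent samples from $P$ and ask the following query.

**Distinguisher Query (DQ)**

| | |
|---|---|
| **Input**: | a generator $Q$ |
| **Output**: | yes, or black-box access to a function $F:\Sigma^L\to[0,1]$ with $\mathrm E_PF-\mathrm E_QF\ge\varepsilon$ |

The function $F$ may depend on the entire history and may have any computational complexity. Once returned, it is fixed and remains available. One evaluation costs one step.

**Theorem 1.** *There is a randomized learner with the following property. Given $n,L,\Sigma,\varepsilon,\delta$, samples from a source of rank at most $n$, and any teacher answering DQs, it receives the answer yes with probability at least $1-\delta$. Its running time, and the size and running time of its generators, are polynomial in $n$, $L$, $k$, $1/\varepsilon$ and $\log(1/\delta)$.*

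A teacher who accepts only when no distinguisher exists forces total variation distance below $\varepsilon$. The applications in Section 5 use much weaker teachers.

## 3. The learning algorithm

The learner works in rounds. In each round it builds a generator from its current dictionaries of functions, asks a DQ, and enlarges the dictionaries.

Assume $\varepsilon\le1$ and put $c=\varepsilon^2/100$. Choose an inverse polynomial $\eta\le1/3$ such that

$$L(3\Lambda+3+k)\,\eta\le c,\qquad\text{where }\Lambda=2L\ln(1/\eta)+2 .$$

Then define, in this order,

$$M=\frac{2n(\Lambda+2)^2L^2}{\eta c^2},\qquad \Lambda'=\frac{2LM}{c},\qquad B=\frac{L\Lambda' n}{c},\qquad \zeta=\frac{c}{10L(k+1)MB}.$$

These numbers and their inverses are polynomially bounded. None of them depends on the size of the dictionaries. We write $z^+=\max(z,0)$ and $z^-=\max(-z,0)$.

### 3.1. Dictionaries

For each cut $0<t<L$ the learner keeps a list of functions of prefixes and a list of functions of suffixes. These *dictionaries* contain functions with values in $[-1,1]$. Initially each contains only the constant 1.

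Consider one dictionary. Let $\Pi$ be the orthogonal projection onto the corresponding state space, and let $\chi\otimes\chi$ be the operator $f\mapsto\langle\chi,f\rangle\chi$. The *residual operator* of the dictionary, and the *defect* of a function $f$, are

$$R=\Big(I+\sum_{\chi\text{ in the dictionary}}\chi\otimes\chi\Big)^{-1},\qquad e(f)=\|\Pi Rf\| .$$

We write $R^{\rm pre}_t$ and $R^{\rm suf}_t$ for the two residual operators at cut $t$. Since $R$ is self-adjoint, every $g$ in the state space satisfies

$$|\langle Rg,f\rangle|\le\|g\|\,e(f). \tag{2}$$

The *potential* is the sum of $\operatorname{tr}(\Pi R)$ over all dictionaries. It lies between $0$ and $2nL$. Defects and potential are used only in the analysis.

**Lemma 1.** *Enlarging the dictionaries never increases the potential. If it decreases by $D$, then every added function $\chi$ had defect $e(\chi)^2\le2D$ with respect to the old dictionary.*

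**Proof:** Adding $\chi$ alone replaces $R$ by $R-(R\chi\otimes R\chi)/(1+\langle\chi,R\chi\rangle)$. The denominator is at most 2, so $\operatorname{tr}(\Pi R)$ drops by at least $e(\chi)^2/2$. Further additions only decrease $R$ in the positive semidefinite order. □

The next lemma is ridge regression. Its proof is in Section A. At the two ends we set $\varphi_0=1$, $\psi_L=1$ and $R_L^{\rm suf}=0$.

**Lemma 2.** *Suppose that each dictionary has at most $K$ functions. With a number of samples and operations polynomial in $K,k,L,1/\zeta,\log(1/\delta')$, one can compute column vectors $\varphi_t(u)$ and $\psi_t(v)$ of linear combinations of the dictionary functions, and matrices $\hat\Gamma_t$ $(0<t<L)$ and $\hat\Gamma_{t,a}$ $(1\le t\le L,\ a\in\Sigma)$, such that with probability at least $1-\delta'$:*

1. *$\mathrm E\,\varphi_t\varphi_t^\top\preceq I$, $\mathrm E\,\psi_t\psi_t^\top\preceq I$, and $\|\psi_t(v)\|\le2\sqrt K$ for all $v$;*
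2. *$\sum_i\varphi_{t,i}\otimes\varphi_{t,i}$ and $\sum_i\psi_{t,i}\otimes\psi_{t,i}$ are within $\zeta$ in operator norm of $I-R_t^{\rm pre}$ and $I-R_t^{\rm suf}$, respectively;*
3. *$\hat\Gamma_t$ and $\hat\Gamma_{t,a}$ are within $\zeta$ in operator norm of*
$$\Gamma_t=\mathrm E_P\big[\varphi_t(x_{\le t})\psi_t(x_{>t})^\top\big],\qquad \Gamma_{t,a}=\mathrm E_P\big[\varphi_{t-1}(x_{<t})\,\mathbf 1[x_t=a]\,\psi_t(x_{>t})^\top\big].$$

A round is *accurate* if these three properties hold. In that case $\Gamma_t$ and $\Gamma_{t,a}$ have operator norm at most 1, by item 1 and Cauchy–Schwarz. Also, $\Gamma_t$ has rank at most $n$.

### 3.2. The generator

After a prefix $w$, the generator holds a vector $\alpha(w)$ of norm at most $B$. For the empty prefix, $\alpha=1$. For $|w|=t$ with $0<t<L$, define

$$r_t(w,v)=\alpha(w)^\top\hat\Gamma_t\psi_t(v),$$

and put $r_0=r_L=1$. This is the generator's belief about the suffix, as a density with respect to $V_t$. It may take negative values. For $|w|=t-1$, define

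$$r_{t,a}(w,v)=\alpha(w)^\top\hat\Gamma_{t,a}\psi_t(v).$$

This is its belief that the next letter is $a$ and is followed by $v$.

For each step $t$, the learner draws two independent lists of $N$ suffixes from $V_t$ and stores only their vectors $\psi_t(v)$. It also stores a uniformly random index $j_t\in\{1,\dots,N\}$. Here, with $G=4\Lambda'\sqrt K$,

$$N=\Big\lceil\max\big\{(2kB/(\eta\zeta))^2,\ (BG/\zeta)^2\big\}\Big\rceil .$$

*Choosing a letter.* Given $w$ of length $t-1$, put

$$s_a(v)=r_{t,a}(w,v)^++\eta .$$

Let $\sigma_a$ be the average of $s_a$ over the first list, and let $\sigma(w)=\sum_a\sigma_a$. Set

$$Q(a\mid w)=\sigma_a/\sigma(w),\qquad \bar s_a=s_a/\sigma_a .$$

*Updating the vector.* Bayes' rule would take $\bar s_a$ as the next belief. We need a belief that is described by a vector of norm at most $B$. To compare the two, we use a truncated logarithm. For real $r$ and $s>0$, call $(r,s)$ *regular* if $r\ge\eta\max(1,s)$, and put

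$$\lambda(r,s)=\begin{cases}\ln\min(r/s,\,1/\eta)&\text{if }(r,s)\text{ is regular},\\ -\Lambda&\text{if it is not regular and }r\ge0,\\ -\Lambda'&\text{if }r<0.\end{cases}$$

Note that $|\lambda|\le\Lambda'$. For $t<L$, let $v_1,\dots,v_N$ be the second list and $z_j=\hat\Gamma_t\psi_t(v_j)$. Starting from $\alpha^1=0$, compute

$$\alpha^{j+1}=\operatorname{proj}\Big(\alpha^j-\frac{B}{G\sqrt N}\,\lambda\big((\alpha^j)^\top z_j,\ \bar s_a(v_j)\big)\,z_j\Big),$$

where proj is the projection onto the ball of radius $B$. Set $\alpha(wa)=\alpha^{j_t}$.

These computations use only the stored numbers. They evaluate no dictionary function and no distinguisher. Thus $Q$ is a generator.

### 3.3. Probes

For $1\le t\le L$ and $x=wav$ with $|w|=t-1$, define

$$\ell_t(wa,v)=\lambda\big(r_t(wa,v),\bar s_a(v)\big).$$

We say that $x$ is *regular at $t$* if this pair of arguments is regular. Put

$$W_t(x)=\begin{cases}e^{\ell_t(wa,v)}/\sigma(w)&\text{if }x\text{ is regular at }t,\\0&\text{otherwise,}\end{cases}\qquad Y_L=1,\qquad Y_{t-1}=\min(M,\,W_tY_t).$$

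The factor $W_t$ measures how step $t$ departs from Bayes' rule. Directly from the definitions,

$$Q(a\mid w)\,r_t(wa,v)^+\ \ge\ s_a(v)\,W_t(wav). \tag{3}$$

At $t=L$ the suffix is empty, so $\bar s_a=1$ and $\ell_L=0$.

Let $H_\tau$ be the law of a word whose first $\tau$ letters are drawn from $U_\tau$ and whose remaining letters are drawn by $Q$. Thus $H_0=Q$.

To *register* a function $\chi$ on $\Sigma^{L-t+1}$ means to add $\chi$ to the suffix dictionary at cut $t-1$, and to add its $k$ sections $\chi(a\,\cdot)$ to the suffix dictionary at cut $t$. Additions at cuts $0$ and $L$ are skipped. The functions added in a round are its *probes*. They are listed in Fig. 1, where $T=\lceil12+16nL/\zeta^2\rceil$.

> initialize the dictionaries
> **Repeat** $T$ times
> &emsp; apply Lemma 2 with $\delta'=1/(4T)$, and build $Q$, using fresh samples
> &emsp; **If** DQ($Q$) returns yes **then Output** $Q$ **else** let $F$ be the answer
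> &emsp; // all draws below are fresh //
> &emsp; (a) **For** $0<t<L$: draw $u\sim U_t$ and $v\sim V_t$; add $\ell_t(\cdot,v)/\Lambda'$ and $\ell_t(u,\cdot)/\Lambda'$ to the two dictionaries at cut $t$
> &emsp; (b) **For** $1\le t\le L$: draw $w\sim U_{t-1}$; register $av\mapsto\mathbf 1[r_{t,a}(w,v)>0]$
> &emsp; (c) **For** $0\le\tau<t\le L$: draw a prefix $w$ of length $t-1$ from $H_\tau$; register $Y_{t-1}(w\,\cdot)/M$ and $F(w\,\cdot)\,Y_{t-1}(w\,\cdot)/M$

**Fig. 1** Learning from distinguishers

**Lemma 3.** *The algorithm in Fig. 1 runs in polynomial time.*

**Proof:** Each round adds $O(kL^2)$ functions, so $K$ and $N$ stay polynomial. A prefix probe only runs an earlier generator and uses one stored vector $\psi_t(v)$.

A suffix probe, on input $v$, runs an earlier generator and makes at most one call to a distinguisher. It also evaluates older suffix functions, but only on suffixes of the same word $v$, because $Y_{t-1}$ involves only $\psi_t,\dots,\psi_L$. We can therefore tabulate all suffix functions on all suffixes of a sample, in the order in which they were created. □

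## 4. Correctness of the algorithm

Fix an accurate round. We condition on the earlier history and on the output of Lemma 2. The symbol $\mathbb E$ averages over the stored lists and indices, the teacher's answer, the probes, and any random word under discussion. If the teacher says yes, then for the analysis we take $F=0$ and perform steps (a)–(c) anyway. Let $D$ be the decrease of the potential in this round.

**Proposition 1.** *If $\mathbb E D\le\zeta^2/2$, then $\mathbb E[\mathrm E_PF-\mathrm E_QF]\le\varepsilon/2$.*

We assume $\mathbb ED\le\zeta^2/2$ until this is proved. By Lemma 1, every probe $\chi$ then satisfies

$$\mathbb E\,e(\chi)^2\le\zeta^2. \tag{4}$$

The proof has two halves. First, as far as $F$ can tell, $Q$ dominates the source reweighted by $Y_0$. Second, this reweighting loses almost no logarithmic likelihood. Together these force $Y_0$ to be close to 1.

### 4.1. A single step

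We write $r_t(w)$ for the function $r_t(w,\cdot)$, and similarly for $r_{t,a}$ and $\ell_t$.

**Lemma 4.** *Let $\chi$ be registered in step (b) or (c), and let $w$ be the prefix of length $t-1$ that was drawn for it. Then*

$$\mathbb E\,\Big|\sum_a\langle r_{t,a}(w),\chi(a\,\cdot)\rangle-\langle r_{t-1}(w),\chi\rangle\Big|\le3(k+1)B\zeta .$$

**Proof:** Put $\alpha=\alpha(w)$ and $f=\alpha^\top\varphi_{t-1}$, so that $\|f\|\le B$. For $t>1$,

$$\alpha^\top\Gamma_{t-1}\psi_{t-1}=\Big(\sum_i\psi_{t-1,i}\otimes\psi_{t-1,i}\Big)C_{t-1}f .$$

By Lemma 2, $r_{t-1}(w)$ is therefore within $2B\zeta$ of $(I-R^{\rm suf}_{t-1})C_{t-1}f$. Since $C_{t-1}f$ lies in the state space, (2) gives

$$\big|\langle r_{t-1}(w),\chi\rangle-\mathrm E_P[f(x_{<t})\chi(x_{\ge t})]\big|\le B\,(e(\chi)+2\zeta).$$

For $t=1$ the left side is zero. The same argument at cut $t$, applied to $f(x_{<t})\mathbf 1[x_t=a]$, gives

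$$\big|\langle r_{t,a}(w),\chi(a\,\cdot)\rangle-\mathrm E_P[f(x_{<t})\mathbf 1[x_t=a]\chi(x_{\ge t})]\big|\le B\,(e(\chi(a\,\cdot))+2\zeta).$$

Sum over $a$, compare with the previous bound, and use (4). □

Let $\mu_t(w)=\langle r_t(w)^+,1\rangle$ and $\nu_t(w)=\langle r_t(w)^-,1\rangle$ be the positive and negative mass of a belief. At $t=0$ and $t=L$ they are 1 and 0. Put $\theta=3(\Lambda+1)\eta+2\zeta$, which is at most 1.

**Lemma 5.** *Let $0<t<L$, and let $u$ be a prefix of length $t$ drawn from $H_\tau$ for some $\tau\le t$. Let $\alpha^*(u)$ have norm at most $B$ and depend only on $u$. Then*

$$\mathbb E\,\langle\alpha^*(u)^\top\hat\Gamma_t\psi_t,\ \ell_t(u)\rangle\ \ge\ \mathbb E\mu_t(u)-1+\Lambda'\,\mathbb E\nu_t(u)-\theta .$$

*In particular, $\mathbb E\nu_t(u)\le2/\Lambda'$.*

**Proof:** Write $u=wa$. The prefix $w$ and the vector $\alpha(w)$ are independent of the first list of step $t$. Each $s_b$ has variance at most $\|r_{t,b}(w)\|^2\le4B^2$. Hence

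$$\sum_{b\in\Sigma}\mathbb E\,|\sigma_b-\langle s_b,1\rangle|\le2kB/\sqrt N\le\eta\zeta. \tag{5}$$

Since $\sigma_a\ge\eta$, it follows that $\mathbb E\langle\bar s_a,1\rangle\le1+\zeta$.

The vectors $\xi_j=\lambda((\alpha^j)^\top z_j,\bar s_a(v_j))\,z_j$ have norm at most $G$. The regret bound for projected gradient descent (Zinkevich, 2003) states that, for any such vectors and any $\alpha^*$ in the ball,

$$\sum_{j=1}^N(\alpha^j-\alpha^*)^\top\xi_j\le BG\sqrt N .$$

It is obtained by expanding $\|\alpha^{j+1}-\alpha^*\|^2$ and telescoping. Now $v_j$ is independent of $u$, $\bar s_a$ and $\alpha^j$, and $j_t$ is an independent uniform index. Dividing by $N$ and taking expectations gives

$$\mathbb E\,\langle\alpha^*(u)^\top\hat\Gamma_t\psi_t,\ell_t(u)\rangle\ge\mathbb E\,\langle r_t(u),\ell_t(u)\rangle-\zeta .$$

It remains to integrate the pointwise inequality

$$r\,\lambda(r,s)\ \ge\ r^+-s+\Lambda'r^--(\Lambda+1)\,\eta\,(1+s).$$

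For regular pairs, it follows from $z\ln z\ge z-1$ and $\ln(1/\eta)\ge1$. For other pairs with $r\ge0$, it follows from $r\le\eta(1+s)$. For $r<0$ it is immediate.

The last assertion of the lemma is the case $\alpha^*=0$. □

### 4.2. The generator dominates a reweighted source

**Lemma 6.** *For $0\le\tau<L$ and $Z\in\{1,F\}$, with $u\sim U_\tau$,*

$$\mathbb E\,\mathrm E_{H_\tau}Z\ \ge\ \mathbb E\,\langle r_\tau(u)^+,\ (ZY_\tau)(u\,\cdot)\rangle-2c .$$

**Proof:** For $\tau\le t\le L$, let $J_t=\mathbb E\langle r_t(u)^+,(ZY_t)(u\,\cdot)\rangle$, where $u$ is a prefix of length $t$ drawn from $H_\tau$. The claim is that $J_L\ge J_\tau-2c$.

By (3), at every word $wav$ we have

$$Q(a\mid w)\,r_t(wa,v)^+\,Y_t\ \ge\ s_a(v)\,W_tY_t\ \ge\ s_a(v)\,Y_{t-1}\ \ge\ r_{t,a}(w,v)\,Y_{t-1}.$$

Multiply by $Z\ge0$, sum over $a$, and average over $w$ and $v$. Then apply Lemma 4 to the probes of step (c). This gives

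$$J_t\ \ge\ \mathbb E\sum_a\langle r_{t,a}(w),(ZY_{t-1})(wa\,\cdot)\rangle\ \ge\ \mathbb E\,\langle r_{t-1}(w),(ZY_{t-1})(w\,\cdot)\rangle-3(k+1)MB\zeta .$$

Since $0\le ZY_{t-1}\le M$, Lemma 5 shows that replacing $r_{t-1}$ by $r_{t-1}^+$ costs at most $2M/\Lambda'$. Over at most $L$ steps, the total loss is at most $3L(k+1)MB\zeta+2LM/\Lambda'\le2c$. □

### 4.3. The reweighting loses little likelihood

Define

$$S(x)=\sum_{t=1}^L\big(\ell_t(x_{\le t},x_{>t})-\ln\sigma(x_{<t})\big).$$

**Lemma 7.** *$\mathbb E\,\mathrm E_PS\ge-3c$.*

**Proof:** All prefixes in this proof are drawn from the source. We bound the two kinds of terms in $S$ separately.

Fix $0<t<L$. Let $\alpha^\circ(u)$ be the orthogonal projection of $\varphi_t(u)$ onto the column space of $\Gamma_t$. That space has dimension at most $n$, so $\mathrm E\|\alpha^\circ(u)\|^2\le n$ by item 1 of Lemma 2. Put

$$\tilde\rho(u,v)=\varphi_t(u)^\top\Gamma_t\psi_t(v)=\alpha^\circ(u)^\top\Gamma_t\psi_t(v).$$

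Let $\alpha^*(u)=\alpha^\circ(u)$ if this vector has norm at most $B$, and $\alpha^*(u)=0$ otherwise. Then

$$\mathrm E_u\big\|\alpha^*(u)^\top\hat\Gamma_t\psi_t-\tilde\rho(u,\cdot)\big\|\ \le\ \zeta\sqrt n+\mathrm E_u\big[\|\alpha^\circ\|\,\mathbf 1[\|\alpha^\circ\|>B]\big]\ \le\ \zeta\sqrt n+n/B. \tag{6}$$

Let $R^{\rm pre}=R_t^{\rm pre}$ act on the first argument of a kernel, and $R^{\rm suf}=R_t^{\rm suf}$ on the second. Applying the two operators in item 2 of Lemma 2 to $\rho_t$ gives exactly $\tilde\rho$. By (1), $\tilde\rho$ is therefore within $2\zeta\sqrt n$ of

$$(I-R^{\rm pre})(I-R^{\rm suf})\rho_t\ =\ \rho_t-R^{\rm pre}\rho_t-R^{\rm suf}(I-R^{\rm pre})\rho_t .$$

The columns of $\rho_t$ and the rows of $(I-R^{\rm pre})\rho_t$ lie in the state spaces, and both kernels have norm at most $\sqrt n$. Apply (2) to each column or row. Then use Cauchy–Schwarz, and (4) for the probes of step (a). We get

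$$\mathbb E\,|\langle R^{\rm pre}\rho_t,\ell_t\rangle|\le\Lambda'\zeta\sqrt n,\qquad \mathbb E\,|\langle R^{\rm suf}(I-R^{\rm pre})\rho_t,\ell_t\rangle|\le\Lambda'\zeta\sqrt n .$$

Since $\langle\rho_t,\ell_t\rangle=\mathrm E_P\ell_t$, these bounds, (6) and Lemma 5 give

$$\mathbb E\,\mathrm E_P\ell_t\ \ge\ \mathbb E\mu_t-1-\theta-\Lambda'\big(n/B+5\zeta\sqrt n\big). \tag{7}$$

This holds for $t=L$ too, because $\ell_L=0$ and $\mu_L=1$.

Next, apply Lemma 4 to the indicator $\chi$ of step (b). We have $\langle r_{t,a}(w),\chi(a\,\cdot)\rangle=\langle r_{t,a}(w)^+,1\rangle$ and $\langle r_{t-1}(w),\chi\rangle\le\mu_{t-1}(w)$. With (5), which is trivial for $t=L$, and with $\ln z\le z-1$, we obtain

$$\mathbb E\ln\sigma(x_{<t})\ \le\ \mathbb E\mu_{t-1}-1+k\eta+\zeta+3(k+1)B\zeta. \tag{8}$$

Subtract (8) from (7) and sum over $t$. The masses telescope to $\mu_L-\mu_0=0$. The errors that remain are

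$$L(3\Lambda+3+k)\eta,\qquad L\Lambda'n/B,\qquad L\zeta\big(3+5\Lambda'\sqrt n+3(k+1)B\big).$$

Each is at most $c$, by the choice of parameters. □

### 4.4. Termination

**Proof of Proposition 1:** For $0\le\tau<L$, let $O_\tau$ be the set of words $uv$, cut at $\tau$, such that $Y_\tau(uv)=M$ and $r_\tau(u,v)\ge\eta$. Lemma 6 with $Z=1$ gives

$$\eta M\cdot\mathbb E\,(U_\tau\times V_\tau)(O_\tau)\le1+2c\le2 .$$

By (1) and Cauchy–Schwarz, $P(O_\tau)^2\le n\,(U_\tau\times V_\tau)(O_\tau)$. So the union $O$ of these sets satisfies

$$\mathbb E\,P(O)\le L\sqrt{2n/(\eta M)}=c/(\Lambda+2). \tag{9}$$

We claim that at every word,

$$\tfrac12\big((1-Y_0)^+\big)^2\ \le\ Y_0-1-S+(\Lambda+2)\,\mathbf 1_O. \tag{10}$$

Each summand of $S$ is at most $2\ln(1/\eta)$, since $\sigma\ge\eta$. There are three cases.

- The word is not regular at some step. Then $Y_0=0$ and $S\le-\Lambda+2L\ln(1/\eta)=-2$, so (10) holds.
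- It is regular at every step, and $Y_\tau=M$ for some $\tau<L$. Then it lies in $O$, and (10) follows from $S\le\Lambda$.
- It is regular at every step, and no $Y_\tau$ equals $M$. Then $Y_0=\prod_tW_t=e^S$, and (10) follows from $y-1-\ln y\ge\frac12((1-y)^+)^2$.

Lemma 6 with $\tau=0$ and $Z=1$ gives $\mathbb E\,\mathrm E_PY_0\le1+2c$. With Lemma 7 and (9), the right side of (10) has expectation at most $6c$. Hence $\mathbb E\,\mathrm E_P(1-Y_0)^+\le\sqrt{12c}$.

Finally, Lemma 6 with $\tau=0$ and $Z=F$ gives

$$\mathbb E[\mathrm E_PF-\mathrm E_QF]\ \le\ \mathbb E\,\mathrm E_P[F(1-Y_0)]+2c\ \le\ \sqrt{12c}+2c\ \le\ \varepsilon/2 .\qquad\square$$

**Proof of Theorem 1:** Consider an accurate round in which the teacher says yes with conditional probability below $1/3$. The expected advantage of $F$ is then at least $2\varepsilon/3$, so $\mathbb ED>\zeta^2/2$ by Proposition 1. Every accurate round therefore satisfies

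$$\mathbb E\big[\,3\cdot\mathbf 1[\text{yes}]+2D/\zeta^2\,\big]\ge1 .$$

Summed over a whole run, the quantity in brackets is at most $3+4nL/\zeta^2\le T/4$. So the expected number of accurate rounds is at most $T/4$. By Markov's inequality, $T$ accurate rounds occur with probability at most $1/4$. Some round is inaccurate with probability at most $1/4$.

Thus the algorithm in Fig. 1 succeeds with probability at least $1/2$, whatever happened before it started. Repeat it $\lceil\log_2(1/\delta)\rceil$ times and apply Lemma 3. □

## 5. Learning from a user who guesses

### 5.1. Replacing a black box by an explicit program

A *labeled source* is a source of words $xy$ whose last letter $y$ is the label. The error of a classifier $f$ is $\operatorname{err}(f)=P(f(x)\ne y)$.

**Theorem 2.** *Given samples from a labeled source of rank at most $n$, and black-box access to an arbitrary classifier $f$, one can compute with probability at least $1-\delta$ an oracle-free classifier $h$ such that*

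$$\operatorname{err}(h)\le\operatorname{err}(f)+\varepsilon .$$

*The learning time, and the size and running time of $h$, are polynomial in $n,L,k,1/\varepsilon,\log(1/\delta)$.*

**Proof:** We simulate a teacher for Theorem 1 with advantage $\varepsilon/4$. Given $Q$, let $h(x)$ be a letter $y$ that maximizes $Q(y\mid x)$, and put

$$F(xy)=\tfrac12\big(\mathbf 1[f(x)=y]+\mathbf 1[h(x)\ne y]\big).$$

Under $Q$, no classifier is more accurate than $h$, so $\mathrm E_QF\le\frac12$. Under $P$ we have $\mathrm E_PF=\frac12+\frac12(\operatorname{err}(h)-\operatorname{err}(f))$.

Estimate $\operatorname{err}(h)-\operatorname{err}(f)$ to within $\varepsilon/4$ from fresh samples. If the estimate is at most $3\varepsilon/4$, answer yes and output $h$. Otherwise the difference is at least $\varepsilon/2$, and $F$ is a legal answer. Use confidence $1-\delta/2$ in Theorem 1, and take enough samples that all estimates are accurate with probability $1-\delta/2$. □

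The same method applies to an oracle for probabilities. The oracle may be wrong by a constant amount, and it need not have low rank. We write TV for total variation distance.

**Corollary 1.** *Given samples from a source $P$ of rank at most $n$, and an oracle for the probabilities of any distribution $\tilde P$ on $\Sigma^L$, one can compute a generator $Q$ with $\mathrm{TV}(P,Q)\le2\,\mathrm{TV}(P,\tilde P)+\varepsilon$, with the same time and confidence.*

**Proof:** Use $F=\mathbf 1[\tilde P>Q]$, and estimate $\mathrm E_PF-\mathrm E_QF$ as above. At acceptance, $\mathrm{TV}(\tilde P,Q)=\mathrm E_{\tilde P}F-\mathrm E_QF\le\mathrm{TV}(P,\tilde P)+\varepsilon$. Conclude by the triangle inequality. □

### 5.2. Node selection in unranked trees

We recall the notions of Carme et al. (2007). A *monadic query* $q$ maps each unranked tree over $\Sigma$ to a set of its nodes. The *Curried encoding* of $a(p_1,\dots,p_j)$ is the binary tree $(\cdots(a@p_1)\cdots)@p_j$, with the subtrees encoded recursively. Its leaves correspond to the original nodes.

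A *deterministic NSTT* is a bottom-up deterministic automaton on such encodings, with one additional bit at each leaf, that accepts at most one annotation of each tree. It selects the nodes with bit 1 in that annotation, and no node if there is none.

A *site* is a distribution on trees with at most $N_0$ nodes. A *guessing user* for $q$ is any fixed monadic query that agrees with $q$ on the support of the site. The learner draws unannotated pages from the site, and may ask for the user's annotation of any tree with at most $N_0$ nodes. One such request can be simulated by $N_0+1$ correct labeling queries in the sense of Carme et al. (2007).

A site is *defined by a weighted automaton* if, among trees with at most $N_0$ nodes, probabilities are proportional to the weights that the automaton gives to the Curried encodings. The weight of a tree is the sum, over all runs, of the product of the rule weights and the final weight.

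The *Strahler number* of a leaf is 1. For an inner node it is the maximum of the numbers of its two children, plus 1 if they are equal. By induction, the Strahler number of the encoding of a tree with $d$ levels and at most $N_0$ nodes is at most $\min(d,\,1+\log_2N_0)$.

**Theorem 3.** *Assume one of the following, where the numerical bounds are known to the learner and the automata are not.*

1. *The tag sequences of the pages, annotated by $q$ and padded to length $2N_0$, are generated by a hidden Markov model with $n$ states. Put $n'=2n$.*
2. *The site is defined by a weighted automaton with $n$ states, $q$ is defined by a deterministic NSTT with $m$ states, and all pages have Strahler number at most $s$. Put $n'=4(nms+1)^s$.*

*Then from any guessing user one can learn, with probability at least $1-\delta$, an oracle-free wrapper that annotates a random page entirely correctly with probability at least $1-\varepsilon$. The time is polynomial in $n'$, $N_0$, $|\Sigma|$, $1/\varepsilon$ and $\log(1/\delta)$.*

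In case 2 this is polynomial for every fixed depth, and quasi-polynomial without a depth bound.

**Proof:** We encode pages by words $x$ of length $2N_0$, in which each node has its own position. Let $y_i=1$ if position $i$ represents a selected node, and $y_i=0$ otherwise. The user defines a classifier $f_i$ for $y_i$, which we set to 0 on words that encode no tree. It has error zero, so it also labels the samples.

Suppose that each source $xy_i$ has rank at most $n'$. Then Theorem 2, applied to each $i$ with parameters $\varepsilon/(2N_0)$ and $\delta/(2N_0)$, proves the claim by a union bound. It remains to bound the ranks.

In case 1, use the tag sequence. The hidden Markov model can suppress the annotations and remember $y_i$ until the end. This needs $2n$ states.

In case 2, write the Curried tree in postfix order, visiting first the child with the larger Strahler number, and the left child in case of a tie. Use two operator symbols to record which child came first, and pad the word. By induction, evaluating such a word needs a stack of height at most the Strahler number.

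Consider a weighted word automaton whose states are the stacks of at most $s$ triples, together with one padding state. A triple consists of a state of the site automaton, a state of the NSTT, and a Strahler number at most $s$.

- On a leaf it pushes a triple, summing over both annotation bits. At position $i$ it requires a leaf with bit 1.
- On an operator it combines the two top triples by the rules of both automata, and checks the prescribed order of the children.
- On the first padding symbol it requires a single triple, applies the final weight, and checks that the NSTT state is final.

By determinism and functionality, the NSTT has exactly $y_i$ successful runs with bit 1 at position $i$. So, up to normalization, this word automaton computes $P(x)\,y_i(x)$. Omitting the NSTT and the requirement at position $i$, it computes $P(x)$. Each function thus has rank at most $(nms+1)^s+1$ at every cut. The columns of the matrix of the source $xy_i$ are columns of $Py_i$ or of $P-Py_i$, so its rank is at most $n'$. □

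## 6. Arbitrary distributions on a regular domain

One might hope that it is enough for the valid pages to form a regular language, with a small automaton, on which the user is always right. We show that it is not.

We assume a pseudorandom function family $f_\kappa:\{0,1\}^p\to\{0,1\}$, secure against polynomial time oracle algorithms, in which every $f_\kappa$ has a circuit of fan-in two and depth $O(\log p)$. Such families exist under the decisional Diffie–Hellman assumption (Naor & Reingold, 2004).

**Theorem 4.** *Under this assumption, no algorithm solves the following problem in time polynomial in $n$. There are unknown deterministic automata $A$ and $A_0$ with at most $n$ states. The learner receives words of length at most $n$ from an arbitrary distribution on $L(A_0)$, labeled by $A$. It has a membership oracle that agrees with $A$ on all of $L(A_0)$. With probability at least $9/10$, it must output an oracle-free polynomial time predictor of error at most $1/10$.*

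**Proof:** By Barrington's (1989) theorem, $f_\kappa$ has a branching program of width 5 and polynomial length $j$, each instruction of which reads one fixed variable. We repeat the input, as in Pitt and Warmuth (1990). This gives an automaton $A_\kappa$ of polynomial size that reads blocks of length $jp$ and outputs $f_\kappa(z)$ on the block $z^j$. Call these blocks *clean*. They form a linear subspace $C$ of $\mathbb F_2^{jp}$.

Choose $c_1,\dots,c_p$ independently and uniformly from $C^\perp$. Let $A_0$ accept a sequence of blocks $b_1\cdots b_p$ if

$$c_i\cdot b_i=0\ \text{ for all } i,\qquad\text{and}\qquad A_\kappa(b_1)=\dots=A_\kappa(b_p).$$

Let $A$ output $A_\kappa(b_1)$. Both automata have polynomial size. The examples are the words $z^{jp}$ for uniform $z$, and they lie in $L(A_0)$.

On a sequence of $p$ blocks whose first clean block is $z^j$, the oracle answers $f_\kappa(z)$. On any other word it answers as $A$ if the word is in $L(A_0)$, and 0 otherwise. It agrees with $A$ on $L(A_0)$, because all blocks of such a word have the same value.

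With access to $f_\kappa$ alone, we can simulate the examples, and we can simulate the oracle by answering 0 whenever there is no clean block. The simulated run is independent of $c_1,\dots,c_p$. A query without a clean block passes all $p$ parity checks with probability $2^{-p}$. So the simulated and the real run coincide except with negligible probability.

The simulated learner therefore predicts $f_\kappa(z)$ at a fresh uniform $z$ with probability at least $0.81-o(1)$. For a truly random function, this probability is $\frac12+o(1)$. This contradicts pseudorandomness. □

View a word as the list of children of a root that is selected when $A$ accepts. Then Theorem 4 applies to deterministic NSTTs on pages with two levels. If the examples in the proof were uniform on $L(A_0)$, the labeled source would have polynomial rank, and Theorem 2 would learn from the very same oracle.

## 7. Conclusion

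We have shown that:

- sources of low rank are learnable in polynomial time from samples and black-box distinguishers;
- on a labeled source of low rank, a teacher's behavior outside the support cannot prevent learning;
- under a standard cryptographic assumption, this fails if the examples are merely contained in a regular domain.

Our polynomials have large degree, and we make no claim about practical performance. The hypotheses are approximate, and they are programs rather than automata. For NSTTs on sites of unbounded depth, our bound is only quasi-polynomial. Whether Theorem 1 has a polynomial time counterpart for general weighted tree automata remains open.

## A. Estimation and precision

**Proof of Lemma 2:** Consider one dictionary $\chi=(\chi_1,\dots,\chi_{K'})^\top$ with $K'\le K$. Let $\Psi$ be the operator $\beta\mapsto\beta^\top\chi$, and let $A=\Psi^*\Psi=\mathrm E\,\chi\chi^\top$. Then $\|\Psi\|^2\le K$ and

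$$I-R=\Psi(I+A)^{-1}\Psi^* .$$

The entries of $A$ are means of bounded random variables. The map $A\mapsto(I+A)^{-1/2}$ is Lipschitz in Frobenius norm on positive semidefinite matrices. By Hoeffding's inequality, polynomially many samples give a matrix $X$ with

$$\|X-(I+A)^{-1/2}\|\le\zeta/(10K^2).$$

Take $X\chi$ as the feature vector. Its norm is at most $2\sqrt K$ everywhere. Its second moment matrix $XAX^\top$ has norm at most $K/(K+1)+3\zeta/(10K)\le1$. Its operator $\Psi X^\top X\Psi^*$ is within $3\zeta/(10K)$ of $I-R$. This proves items 1 and 2.

The entries of $\Gamma_t$ and $\Gamma_{t,a}$ are means of variables bounded by $4K$. Estimating each to within $\zeta/K$ from fresh samples proves item 3. A union bound over all entries completes the proof. □

We described the algorithm in real arithmetic. For an implementation with polynomially many bits, round the iterates $\alpha^j$ into the ball, and evaluate the case distinction of $\lambda$ exactly on the resulting rational numbers. All objects of Section 3 are then defined from these actual iterates, so no stability of their trajectory is needed. Rounding the iterates and the logarithms adds an arbitrarily small term to the regret bound in Lemma 5. Rounding a probe changes its defect by at most the rounding error.
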